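\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title[Uniform-in-time strong convergence for the Langevin equation]{The friction threshold for uniform-in-time strong convergence of splitting methods for the stochastic Langevin equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Dang, Hong and Zhang introduced a class of splitting methods for the stochastic Langevin equation and proved, for the quartic potential, that they have strong order one on bounded time intervals. We prove that the order is one uniformly in time when the friction is large, and we determine how large it has to be. For the potential $|q|^4/4$ on $\R^d$, friction $\upsilon$ and noise intensity $\sigma$, the uniform estimate holds in $L^r$ whenever $(27r+1200d)\sigma^2\le\upsilon^5$. For $d=1$ and $r\ge2$ this condition is sharp up to an absolute constant: if $r\sigma^2\ge C_*\upsilon^5$, no method using the same Gaussian variables has uniform order one. For general superquadratic potentials at high friction, we obtain the uniform estimate under a spectral condition. This condition holds for all convex potentials and all $r$, and for all one-dimensional potentials and some $r>1$. In dimension one it gives the exact critical exponent in the high-friction limit.
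\end{abstract}
\keywords{Stochastic Langevin equation $\cdot$ Splitting method $\cdot$ Uniform-in-time strong convergence $\cdot$ Superquadratic potential $\cdot$ Lower error bound}
\maketitle

\section{Introduction}\label{s1}
This paper concerns the pathwise approximation, over arbitrarily long times, of the stochastic Langevin equation
\begin{equation}\label{SDE}
\left\{\begin{aligned}
dP(t)&=-\upsilon P(t)\,dt-\nabla U(Q(t))\,dt+\sigma\,dW_t,\\
dQ(t)&=P(t)\,dt.
\end{aligned}\right.
\end{equation}
Here $\upsilon,\sigma>0$, $W$ is a $d$-dimensional Wiener process with filtration $\{\mathcal F_t\}$, and the potential $U$ grows faster than quadratically. The process $X=(P,Q)$ starts from a deterministic point $x_0\in\R^{2d}$. We write $H_0(p,q)=|p|^2/2+U(q)$ for the energy and $\theta=\sigma^2/(2\upsilon)$ for the temperature.

\subsection{Strong error over long time}
Chen, Dang, Hong and Zhang \cite{CDHZ} decompose \eqref{SDE} into a Hamiltonian system, which they discretize conservatively, and a linear dissipative equation, which they solve exactly. Let $X_n$ be the resulting approximation at $t_n=n\tau$. Their main convergence result \cite[Theorem 3.1]{CDHZ} treats $d=1$ and $U(q)=q^4/4$. It bounds the $L^r$ error on $[0,T]$ by $C(T)\tau$ for step sizes below a threshold depending on $T$. Their computations show a strong error that remains stable up to $t=1000$. This raises the question whether
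\begin{equation}\label{UIT}
\sup_{n\ge0}\|X(t_n)-X_n\|_{L^r(\Omega)}\le C\tau .
\end{equation}
Ergodicity does not settle this, since it concerns laws, whereas \eqref{UIT} compares paths driven by the same noise. The usual contraction argument is not available either, since $U''(q)=3q^2$ vanishes at the origin and is unbounded. We obtain the following answers.
\begin{itemize}
\item[(i)] For $d=1$, $U(q)=q^4/4$ and $r\ge2$, there is an absolute constant $C_*$ such that
\[
\text{\eqref{UIT} holds if } r\sigma^2\le\upsilon^5/627,\qquad
\text{\eqref{UIT} fails if } r\sigma^2\ge C_*\upsilon^5 .
\]
The positive statement extends to every dimension. The negative one applies to every method that uses the same Gaussian variables.
\item[(ii)] For every convex superquadratic potential satisfying Assumption \ref{AU}, and every dimension, temperature and $r\ge1$, estimate \eqref{UIT} holds at all sufficiently large frictions. Strong convexity is not needed.
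\item[(iii)] For every nonconvex potential on $\R$ satisfying Assumption \ref{AU} and every temperature, there is a critical exponent $r_*\in(1,\infty)$, the zero of a Schr\"odinger ground state energy. At large friction, \eqref{UIT} holds if $1\le r<r_*$ and fails if $r>r_*$.
\end{itemize}

\subsection{Existing works, motivation, and plan}
For superquadratic potentials, strong order one on bounded intervals is known for several schemes \cite{CDHZ,CHS,DJW,DW}. The available long-time results concern laws. Talay \cite{Talay} treated the ergodic limit for the implicit Euler scheme. Jin \cite{Jin} and Chen, Chen, Hong and Tretyakov \cite{CCHT} recently proved uniform-in-time weak convergence of explicit schemes. Wasserstein bounds for tamed samplers with strongly convex potentials are given in \cite{JLS,LM}. Huang and Li \cite{HL} prove contraction of the exact dynamics by a coupling that involves reflection, and so changes the noise. We know of no earlier proof of \eqref{UIT} at fixed friction for a superquadratic potential.

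The closest work on stability is that of Monmarch\'e \cite{Mon}. He gives Feynman--Kac criteria for $L^r$ contraction of synchronously coupled diffusions without global dissipativity; see also \cite{CFG}. Proposition \ref{FK} is a weighted criterion of this kind, written in the norm used by Dalalyan and Riou-Durand \cite{DR}. Our task is to verify it for degenerate noise and an unbounded Hessian. We do so with explicit Lyapunov functions that balance the contraction gained at moderate positions against the expansion during rare large excursions. The error is then telescoped along the exact flow, in the manner of the Alekseev--Gr\"obner formula \cite{HHJM}, after a Gaussian correction of the local error.

The lower bounds use the idea of changing the noise between grid points, which comes from \cite{CC,MY}. At low friction we use the scaling for nilpotent systems of Pinsky and Wihstutz \cite{PW}. Baxendale \cite{Bax} used it to prove positivity of the Lyapunov exponent for the potentials $aq^2/2+bq^4/4$ with $a,b>0$. We need a second-moment statement for $a=0$, which we prove directly.

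Section \ref{s2} recalls the methods and establishes exponential integrability and a stability criterion. Section \ref{s3} states the main results and proves the upper bounds. Section \ref{s4} proves the lower bounds. Two auxiliary proofs are in Appendix \ref{app}. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The constants $c,C>0$ may change from line to line and never depend on $\tau$, $n$ or $t$.

\section{The class of splitting methods}\label{s2}
\subsection{Construction}
The following assumption is in force throughout.
\begin{assumption}\label{AU}
The potential $U\in C^2(\R^d)$ is nonnegative, and for some $m>2$,
\[
q\cdot\nabla U(q)\ge c|q|^m-C,\qquad \|\nabla^2U(q)\|\le C(1+|q|^{m-2}).
\]
\end{assumption}
Integration along rays gives $|\nabla U(q)|\le C(1+|q|^{m-1})$ and $c|q|^m-C\le U(q)\le C(1+|q|^m)$. For $x=(p,q)$ and $w\in\R^d$ put
\[
Ax=(-\upsilon p,p),\qquad b(x)=Ax-(\nabla U(q),0),\qquad \Sigma w=(\sigma w,0),
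\]
so that \eqref{SDE} reads $dX=b(X)dt+\Sigma\,dW$. Let $H=H_0+\frac\upsilon2p\cdot q$. Since $m>2$, we can fix a constant $C_H$ such that $V:=H+C_H\ge1$ and
\begin{equation}\label{Veq}
c(1+|p|^2+|q|^m)\le V(x)\le C(1+|p|^2+|q|^m).
\end{equation}
The generator of \eqref{SDE} splits as $\cL=b_D\cdot\nabla+\cL_S$, where
\[
b_D(x)=b(x)+\tfrac\upsilon2x=(-\nabla_qH,\nabla_pH),\qquad
\cL_S=-\tfrac\upsilon2x\cdot\nabla+\tfrac{\sigma^2}2\Delta_p .
\]
The methods of \cite{CDHZ} are given by $X_0=x_0$ and
\begin{equation}\label{scheme}
X_{n+1}=e^{-\upsilon\tau/2}\,\Upsilon_\tau(X_n)+\Sigma\zeta_n,\qquad
\zeta_n=\int_{t_n}^{t_{n+1}}e^{-\frac\upsilon2(t_{n+1}-s)}dW_s,
\end{equation}
where $\Upsilon_\tau$ is a conservative integrator for $\dot x=b_D(x)$.

\begin{assumption}\label{AM}
There are $\tau_0\in(0,1]$ and $k\ge0$ such that, for $\tau\in(0,\tau_0]$, the map $\Upsilon_\tau$ is measurable and
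\[
H(\Upsilon_\tau(x))=H(x),\qquad |\Upsilon_\tau(x)-x-\tau b_D(x)|\le C\tau^2(1+|x|)^k .
\]
\end{assumption}

\begin{remark}\rm
Assumption \ref{AM} will be used only at the points $X_n$, and there it follows from the hypotheses of \cite[Theorem 3.1]{CDHZ}. Indeed, put $\bar x=\Upsilon_\tau(x)$. Conservation of $H$ and \eqref{Veq} bound $|\bar x|$ by a polynomial in $|x|$. Those hypotheses then bound $|b_D(x)-(\bar x-x)/\tau|$ by $|\bar x-x|$ times a polynomial. This gives first $|\bar x-x|\le C\tau(1+|x|)^{k'}$ and then the required estimate.

An example for general $U$ is the average vector field map, $\bar x=x+\tau\int_0^1b_D(x+s(\bar x-x))ds$. For every step size its solutions lie in the bounded set $\{H=H(x)\}$. Hence a solution exists by Brouwer's degree, and any measurable selection satisfies Assumption \ref{AM} with $\tau_0=1$.
\end{remark}

\subsection{Exponential integrability and stability}
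We first note that the exponential integrability proved in \cite{CDHZ} holds with an exponent that does not decay in time.

\begin{lemma}\label{expint}
Let $a_0=\upsilon/(2\sigma^2)$. There are $c_0,C_0,C>0$ such that, for all $a\in(0,a_0]$,
\begin{gather}
\cL e^{aV}=\cL_Se^{aV}\le a(C_0-c_0V)e^{aV},\label{drift}\\
\sup_{t\ge0}\E e^{aV(X(t))}+\sup_{n\ge0}\E e^{aV(X_n)}\le Ce^{aV(x_0)}.\notag
\end{gather}
\end{lemma}
\begin{proof}
We have $b_D\cdot\nabla V=0$ and
\[
\frac{\cL_Se^{aV}}{ae^{aV}}=-\frac\upsilon2\big(|p|^2+q\cdot\nabla U+\upsilon p\cdot q\big)+\frac{\sigma^2d}2+\frac{a\sigma^2}2\Big|p+\frac\upsilon2q\Big|^2 .
\]
Since $a\sigma^2/2\le\upsilon/4$ and $m>2$, Young's inequality gives \eqref{drift}. In particular $\cL_Se^{aV}\le a(C-e^{aV})$. By It\^o's formula and localization, both \eqref{SDE} and the linear equation generated by $\cL_S$ map an initial point $x$ to a random point at which the expectation of $e^{aV}$, at time $t$, is at most $e^{-at}e^{aV(x)}+C(1-e^{-at})$. As $\Upsilon_\tau$ preserves $V$, this bound can be iterated along \eqref{scheme}.
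\end{proof}

From now on $\Theta$ denotes a function on $\R^{2d}$, independent of $\tau,n,t$ and changing from line to line, such that $\Theta\le C(a)e^{aV}$ for \emph{every} $a>0$. Replacing it by $\inf_aC(a)e^{aV}$, we may assume that it is a nondecreasing function of $V$. Polynomials are of this type, and the class is stable under sums, products and powers. By \eqref{Veq} and Lemma \ref{expint}, for $|z|\le1$, $s\in[0,1]$ and each $r'\ge1$,
\begin{equation}\label{Theta}
\begin{gathered}
\Theta(x+z)\le\Theta(x),\qquad\Theta(sx+(1-s)x')\le\Theta(x)+\Theta(x'),\\
\|\Theta(X(t))\|_{r'}+\|\Theta(X_n)\|_{r'}\le\Theta(x_0),
\end{gathered}
\end{equation}
with a new $\Theta$ on the right-hand sides.

Equation \eqref{SDE} is an ordinary differential equation for $(P-\sigma W,Q)$, along which the derivative of $H_0$ is at most $C(1+|W|^2)(1+H_0)$. So it has a global solution for every continuous path $W$ and every initial value, also when $\upsilon=0$. The solution is continuously differentiable in the initial value and in the path. Denote the flow by $\varphi_{s,t}$, and put $\varphi_t=\varphi_{0,t}$ and $J_t(x)=D\varphi_t(x)$.

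A tangent vector $(z,y)=J_t(x)v$ solves $\dot y=z$, $\dot z=-\upsilon z-\nabla^2U(Q)y$. In the coordinates $u=z/\upsilon$ and $w=y+z/\upsilon$ this becomes
\begin{equation}\label{uw}
\dot w=-\upsilon^{-1}\nabla^2U(Q)(w-u),\qquad \dot u=-\upsilon u-\upsilon^{-1}\nabla^2U(Q)(w-u).
\end{equation}
Let $\ell(q)$ and $\ell_+(q)$ be the smallest and largest eigenvalues of $\nabla^2U(q)$, and define
\[
\rho(q)=\upsilon^{-1}\min\{\ell(q),\ \upsilon^2-\ell_+(q)\}.
\]
The mixed terms cancel by symmetry of the Hessian, and we get
\[
\tfrac12\tfrac d{dt}(|w|^2+|u|^2)=-\upsilon|u|^2-\upsilon^{-1}\big(w\cdot\nabla^2U\,w-u\cdot\nabla^2U\,u\big)\le-\rho(Q)(|w|^2+|u|^2).
\]
Consequently,
\begin{equation}\label{Jrho}
\|J_t(x)\|\le C\exp\Big\{-\int_0^t\rho(Q(s))ds\Big\}.
\end{equation}
The rate $\rho$ is unbounded below, so this bound has to be averaged.

\begin{proposition}\label{FK}
Let $r\ge1$ and $\lambda\in\R$. Suppose that some $\Psi\in C^2(\R^{2d})$ satisfies
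\begin{equation}\label{super}
\inf\Psi>0,\qquad\cL\Psi\le r(\rho-\lambda)\Psi .
\end{equation}
Then
\begin{equation}\label{stab}
\|J_t(x)\|_r\le\Theta(x)e^{-\lambda t},\qquad t\ge0,\ x\in\R^{2d}.
\end{equation}
Moreover, for every $r\ge1$, condition \eqref{super} can be met with some $\lambda\in\R$.
\end{proposition}
\begin{proof}
Put $\Gamma_t=\exp\{r\int_0^t(\lambda-\rho(Q(s)))ds\}$. The process $\Gamma_t\Psi(X(t))$ is a nonnegative local supermartingale, so $\E_x\Gamma_t\le\Psi(x)/\inf\Psi$.

Fix $a\in(0,a_0]$. Since $|\rho|\le C(1+|q|^{m-2})=o(V)$, \eqref{drift} gives $\cL e^{aV}\le r(\rho-\lambda)e^{aV}$ outside a compact set $K$. Let $T_K$ be the hitting time of $K$. The strong Markov property, followed by optional stopping for $\Gamma_te^{aV(X(t))}$, yields
\[
\E_x\Gamma_t\le\frac{\max_K\Psi}{\inf\Psi}\,\E_x\Gamma_{t\wedge T_K}\le C(a)e^{aV(x)} .
\]
With \eqref{Jrho} this proves \eqref{stab}. For the last assertion take $\Psi=e^{a_0V}$ and $\lambda=\inf\{\rho+a_0(c_0V-C_0)/r\}$, which is finite.
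\end{proof}

\section{Strong convergence order}\label{s3}
For a given temperature $\theta$, let $\nu$ be the probability measure proportional to $e^{-U/\theta}dq$. Let $\cA=\theta\Delta-\nabla U\cdot\nabla$ be the overdamped generator. The bottom of the spectrum of $-\cA+r\ell$ is
\[
\mu(r)=\inf\Big\{\int\big(\theta|\nabla f|^2+r\ell f^2\big)d\nu:\ f\in C_c^\infty(\R^d),\ \int f^2d\nu=1\Big\}.
\]
It does not depend on the friction. Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{AU} and \ref{AM} hold, and let $r\ge1$. In the statements below, $\tau\in(0,\tau_0]$ is arbitrary and the constant is $C=\Theta(x_0)$.
\begin{itemize}
\item[(i)] For all $\upsilon,\sigma>0$ there is $\kappa\ge0$ such that $\|X(t_n)-X_n\|_r\le Ce^{\kappa t_n}\tau$ for all $n$.
\item[(ii)] If $U(q)=|q|^4/4$ and $(27r+1200d)\sigma^2\le\upsilon^5$, then \eqref{UIT} holds.
\item[(iii)] Fix $\theta>0$ and suppose that $\mu(r)>0$. Then there is $\upsilon_0=\upsilon_0(U,\theta,r)$ such that \eqref{UIT} holds whenever $\upsilon\ge\upsilon_0$ and $\sigma^2=2\upsilon\theta$.
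\end{itemize}
\end{theorem}

Part (i) contains \cite[Theorem 3.1]{CDHZ}, with no $T$-dependent restriction on the step size. The convergence tests in \cite{CDHZ} use $d=1$, $\upsilon=10$ and $\sigma=1$. For these values, part (ii) gives \eqref{UIT} for all $r\le3659$. The next proposition, proved in Appendix \ref{app}, shows when part (iii) applies.

\begin{proposition}\label{spec}
Let $\theta>0$.
\begin{itemize}
\item[(i)] If $U$ is convex, then $\mu(r)>0$ for every $r\ge1$.
\item[(ii)] If $d=1$ and $U$ is not convex, then there is $r_*\in(1,\infty)$ such that $\mu>0$ on $[1,r_*)$ and $\mu<0$ on $(r_*,\infty)$. For $U(q)=(q^2-1)^2/4$ one has $r_*\ge3\theta+\frac12$.
\end{itemize}
\end{proposition}

To state the converse, let $\mathcal G_\tau$ be the $\sigma$-algebra generated by all the $\zeta_n$, and put
\[
\mathcal E_r(\tau)=\sup_{n\ge0}\ \inf\big\{\|X(t_n)-Y\|_r:\ Y\text{ is }\mathcal G_\tau\text{-measurable}\big\}.
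\]
This is a lower bound for the left-hand side of \eqref{UIT}, for \eqref{scheme} and for every other method driven by the $\zeta_n$.

\begin{theorem}\label{sharp}
Let $d=1$ and $x_0\in\R^2$. In each of the following cases, $\mathcal E_r(\tau)/\tau\to\infty$ as $\tau\to0$.
\begin{itemize}
\item[(i)] $U(q)=q^4/4$, $r\ge2$ and $r\sigma^2\ge C_*\upsilon^5$, where $C_*$ is an absolute constant.
\item[(ii)] $r\ge1$, $\mu(r)<0$, $\sigma^2=2\upsilon\theta$ and $\upsilon\ge\upsilon_1(U,\theta,r,x_0)$.
\end{itemize}
\end{theorem}

Since $27r+1200\le627r$ for $r\ge2$, these results give the three statements in the introduction. We do not identify the optimal constant in the quartic threshold, and we do not decide the borderline case $\mu(r)=0$.

The proof of Theorem \ref{main} rests on two lemmas. The first transfers stability of the exact flow to the numerical error.

\begin{lemma}\label{transfer}
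If \eqref{stab} holds for some $r\ge1$ and $\lambda\in\R$, then
\[
\|X(t_n)-X_n\|_r\le\Theta(x_0)\,\tau\Big(1+\tau\sum_{j=0}^{n-1}e^{-\lambda t_j}\Big).
\]
\end{lemma}
\begin{proof}
\textit{Step 1. Local expansions.} Let $r'\ge1$ be arbitrary. For the solution starting at $x$ and $s\le\tau$, \eqref{Theta} gives $\|X(s)-x-\Sigma W_s\|_{r'}\le\Theta(x)\tau$. In particular $\|Q(s)-q\|_{r'}\le\Theta(x)\tau$. The nonlinear part of $b$ depends on the position only, so
\[
\|b(X(s))-b(x)-A\Sigma W_s\|_{r'}\le\Theta(x)\tau .
\]
Integrating and shifting time, we obtain
\[
\varphi_{t_n,t_{n+1}}(x)=x+\tau b(x)+G_n+R_n(x),\qquad\|R_n(x)\|_{r'}\le\Theta(x)\tau^2,
\]
where $G_n=\Sigma(W_{t_{n+1}}-W_{t_n})+A\Sigma\int_{t_n}^{t_{n+1}}(W_s-W_{t_n})ds$, and $R_n(x)$ is independent of $\mathcal F_{t_n}$. Assumption \ref{AM} gives
\[
X_{n+1}=X_n+\tau b(X_n)+\Sigma\zeta_n+R_n',\qquad|R'_n|\le\Theta(X_n)\tau^2 .
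\]
The vectors $\eta_n=G_n-\Sigma\zeta_n$ are independent centered Gaussians with $\E|\eta_n|^2\le C\tau^3$.

\textit{Step 2. Removal of the Gaussian part.} Define $Z_0=0$ and $Z_{n+1}=(1-\tau)Z_n+\eta_n$. Then $Z_n$ is a centered Gaussian vector with $\E|Z_n|^2\le C\tau^3\sum_{j\ge0}(1-\tau)^{2j}\le C\tau^2$. Hence $\|Z_n\|_{r'}\le C(r')\tau$ for every $r'$. Put
\[
\hat Z_n=Z_n\mathbf 1_{\{|Z_n|\le1\}},\qquad Y_n=X_n+\hat Z_n,\qquad Y'_{n+1}=\varphi_{t_n,t_{n+1}}(Y_n).
\]
The truncation allows us to use \eqref{Theta}, which gives $\|\Theta(Y_n)\|_{r'}+\|\Theta(Y'_{n+1})\|_{r'}\le\Theta(x_0)$. By Step 1,
\begin{align*}
Y'_{n+1}-Y_{n+1}={}&\tau Z_n+(\hat Z_n-Z_n)-(\hat Z_{n+1}-Z_{n+1})\\
&+\tau\big(b(Y_n)-b(X_n)\big)+R_n(Y_n)-R'_n .
\end{align*}
We have $|\hat Z_n-Z_n|\le|Z_n|^2$ and $|b(Y_n)-b(X_n)|\le\Theta(X_n)|Z_n|$. Therefore
\begin{equation}\label{defect}
\|Y'_{n+1}-Y_{n+1}\|_{2r}\le\Theta(x_0)\tau^2 .
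\end{equation}

\textit{Step 3. Summation.} Integrating $J_t$ along a segment, and using Minkowski's inequality, \eqref{stab} and \eqref{Theta}, we get
\[
\|\varphi_t(x)-\varphi_t(x')\|_r\le e^{-\lambda t}\big(\Theta(x)+\Theta(x')\big)|x-x'| .
\]
Since $Y_0=x_0$,
\[
X(t_n)-Y_n=\sum_{j=1}^n\big(\varphi_{t_j,t_n}(Y'_j)-\varphi_{t_j,t_n}(Y_j)\big).
\]
The points $Y_j,Y_j'$ are $\mathcal F_{t_j}$-measurable, and $\varphi_{t_j,t_n}$ is independent of $\mathcal F_{t_j}$. By conditioning, the Cauchy--Schwarz inequality and \eqref{defect}, the $j$th term has $L^r$ norm at most $\Theta(x_0)\tau^2e^{-\lambda(t_n-t_j)}$. Finally, $\|Y_n-X_n\|_r\le C\tau$.
\end{proof}

The second lemma turns the spectral condition into a supersolution with prescribed behavior at infinity. It is proved in Appendix \ref{app}.

\begin{lemma}\label{psi}
If $\mu(r)>0$, then there are $\psi_0\in C_c^\infty(\R^d)$ and $c_1>0$ such that $\psi(q)=|q|^2/2+\psi_0(q)$ satisfies
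\[
\cA\psi+\theta|\nabla\psi|^2-r\ell\le-c_1(1+|q|^m).
\]
\end{lemma}

For the quartic potential we also use a scaling property. For $\Lambda>0$, the process $(\Lambda^{-2}P(t/\Lambda),\Lambda^{-1}Q(t/\Lambda))$ solves \eqref{SDE} with
\begin{equation}\label{scale}
(\upsilon,\sigma)\ \text{ replaced by }\ (\upsilon\Lambda^{-1},\sigma\Lambda^{-5/2}).
\end{equation}
The ratio $\upsilon^5/\sigma^2$ is unchanged.

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Proposition \ref{FK} and Lemma \ref{transfer}. For parts (ii) and (iii) it suffices, by the same two results, to verify \eqref{super} with $\lambda>0$. We use the variable $\xi=q+p/\upsilon$, which along solutions satisfies
\begin{equation}\label{xi}
d\xi=-\upsilon^{-1}\nabla U(Q)dt+\upsilon^{-1}\sigma\,dW .
\end{equation}

\textit{Step 1. The quartic potential.} Under \eqref{scale}, both $\cL$ and $\rho$ are divided by $\Lambda$. So we may assume that $\upsilon=1$ and $(27r+1200d)\sigma^2\le1$. Since $\ell\ge|q|^2$ and $\ell_+=3|q|^2$,
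\[
\rho\ge\min\{|q|^2,1-3|q|^2\}\ge|q|^2-4|q|^4 .
\]
Let $G(\xi)=(10^{-2}+|\xi|^2)^{1/2}$, and take $\Psi=e^{rF}$ with
\[
F=5\big(\tfrac12|\xi|^2+U\big)+4H_0-G(\xi).
\]
The function $F$ is bounded below. Direct computation gives
\[
\cL\big(\tfrac12|\xi|^2+U\big)=-|q|^4+\tfrac12d\sigma^2,\qquad\cL H_0=-|p|^2+\tfrac12d\sigma^2 .
\]
Moreover $|\nabla G|\le1$ and $\Delta G\ge10^{-2}d\,G^{-3}\ge10d(1-150|\xi|^2)$. Hence, by \eqref{xi},
\[
-\cL G\le|q|^3-5d\sigma^2+750d\sigma^2|\xi|^2 .
\]
Put $D=\frac34|q|^2+4|p|^2$. Then $|\xi|^2\le\frac{19}{12}D$. Using also $|q|^3\le|q|^4+\frac14|q|^2$, we find
\[
\cL F\le\rho-\tfrac12d\sigma^2-(1-1200d\sigma^2)D .
\]
Next, $\nabla_pF=(5-1/G)\xi+4p$ with $0<1/G\le10$. Thus
\[
|\nabla_pF|^2\le(5|q|+9|p|)^2\le\big(\tfrac{100}3+\tfrac{81}4\big)D\le54D .
\]
Altogether,
\[
\frac{\cL\Psi}{r\Psi}=\cL F+\frac{r\sigma^2}2|\nabla_pF|^2\le\rho-\tfrac12d\sigma^2-\big(1-(27r+1200d)\sigma^2\big)D\le\rho-\tfrac12d\sigma^2 .
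\]
This proves part (ii).

\textit{Step 2. General potentials.} In this step $\upsilon\ge1$, and the constants do not depend on $\upsilon$. Take $\psi$ and $c_1$ from Lemma \ref{psi}, put $\delta=c_1/(2\theta d)$, and let
\[
\Psi=\exp\big\{\psi(\xi)+\upsilon^{-2}(U+\delta H_0)\big\}.
\]
Then $\inf\Psi>0$. We use \eqref{xi} together with $\cL U=p\cdot\nabla U$ and $\cL H_0=\upsilon(\theta d-|p|^2)$. The terms in $p\cdot\nabla U$ cancel, and
\begin{align*}
\frac{\upsilon\cL\Psi}\Psi={}&-\big(q+\nabla\psi_0(\xi)\big)\cdot\nabla U(q)+\theta\Delta\psi(\xi)+\theta\Big|\nabla\psi(\xi)+\frac{\delta p}\upsilon\Big|^2\\
&-\delta|p|^2+\frac{c_1}2 .
\end{align*}
We compare the first line with $\cA\psi(q)+\theta|\nabla\psi(q)|^2$. Write $V_0=1+|p|^2+|q|^m$. As $\nabla\psi_0$ is bounded and Lipschitz, Young's inequality gives
\[
|\nabla\psi_0(\xi)-\nabla\psi_0(q)|\,|\nabla U(q)|\le C(|p|/\upsilon)^{2/m}(1+|q|^{m-1})\le C\upsilon^{-2/m}V_0 .
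\]
Since $\Delta\psi$ and $\nabla\psi$ are Lipschitz, the other two differences are at most $C\upsilon^{-1}V_0$. Furthermore, $(s-\upsilon^2)_+\le\upsilon^{-4/(m-2)}|s|^{m/(m-2)}$ for all $s\in\R$, whence
\[
\upsilon\rho=\ell-(\ell+\ell_+-\upsilon^2)_+\ge\ell-C\upsilon^{-4/(m-2)}V_0 .
\]
Lemma \ref{psi} now yields
\[
\upsilon\Big(\frac{\cL\Psi}\Psi-r\rho\Big)\le-\frac{c_1}2-c_1|q|^m-\delta|p|^2+C\upsilon^{-2/m}V_0 .
\]
For large $\upsilon$ the right-hand side is at most $-c_1/4$ everywhere. Thus \eqref{super} holds with $\lambda=c_1/(4r\upsilon)$, which proves part (iii).
\end{proof}

\section{Sharpness of the conditions}\label{s4}
In this section $d=1$. Call a Borel function $N:\R^2\times\R^2\to[0,\infty)$ \emph{$r$-expanding} if $N(x,v)\le C|v|$ and, for some $T>0$,
\begin{equation}\label{expand}
\E\,N\big(\varphi_T(x),J_T(x)v\big)^r\ge2N(x,v)^r\qquad\text{for all }x,v .
\end{equation}
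We first show that such a function rules out uniform order one. We then construct one in each case of Theorem \ref{sharp}.

\subsection{A lower bound for all methods}
Let $\tilde W$ be a Wiener process independent of $W$, and let $B=\sigma(-\upsilon/2,1)$. Define $M$ by
\[
dM=Db(X)M\,dt+B\,d\tilde W,\qquad M(0)=0 .
\]

\begin{lemma}\label{lower}
For $r\ge1$,
\[
\liminf_{\tau\to0}\frac{\mathcal E_r(\tau)}\tau\ge\frac1{\sqrt{12}}\sup_{t\ge0}\|M(t)\|_r .
\]
The right-hand side is infinite if there is an $r$-expanding $N$ with $\PP\big(N(X(s),M(s))>0\big)>0$ for some $s>0$.
\end{lemma}
\begin{proof}
Let $O(t)=\int_0^te^{-\upsilon(t-s)/2}dW_s$. Then $\mathcal G_\tau$ is generated by the values $O(t_n)$, and $W=O+\frac\upsilon2\int_0^\cdot O$. Put
\[
g=-2\big(O-\E[O\,|\,\mathcal G_\tau]\big),\qquad I(t)=\int_0^tg(s)ds .
\]
The Gaussian process $g$ is centered, is independent of $\mathcal G_\tau$, and vanishes on the grid. Hence $O+g$ has the same conditional law as $O$ given $\mathcal G_\tau$. So $W'=W+g+\frac\upsilon2I$ is a Wiener process with the same $\zeta_n$. Let $X'$ be the solution driven by $W'$. For $\mathcal G_\tau$-measurable $Y$, the pairs $(X,Y)$ and $(X',Y)$ have the same law. Therefore
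\begin{equation}\label{two}
\|X'(t_n)-X(t_n)\|_r\le2\mathcal E_r(\tau).
\end{equation}
The process $\tilde X=X'-\Sigma g$ agrees with $X'$ on the grid. Since $b(X')=b(\tilde X)+A\Sigma g$, it solves
\[
\tilde X(t)=x_0+\int_0^tb(\tilde X(s))ds+\Sigma W_t+BI(t).
\]

On the grid intervals, $-g/2$ consists of independent, identically distributed Ornstein--Uhlenbeck bridges. Each has an integral of variance $\tau^3(1+o(1))/12$. On bounded intervals $\sup|g|\to0$ in probability, and so $I/\tau$ converges in law to $\tilde W/\sqrt3$, locally uniformly. Moreover, $I$ is independent of $\E[O|\mathcal G_\tau]=O+g/2$. It follows that $(W,I/\tau)$ converges in law to $(W,\tilde W/\sqrt3)$, with independent components.

On a bounded interval, the solution of the integral equation is a $C^1$ function of the forcing near $\Sigma W$, for the uniform norm. Its derivative in the direction $B\tilde W$ is $M$. By Skorokhod's representation, $(X'(t_n)-X(t_n))/\tau\to M(t)/\sqrt3$ in law when $\tau\to0$ and $t_n\to t$. Fatou's lemma and \eqref{two} give the first assertion.

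For the second, let $t=s+jT$. Given $W$ and $\tilde W|_{[0,s]}$, the conditional mean of $M(t)$ is $D\varphi_{s,t}(X(s))M(s)$. Jensen's inequality, the Markov property and $j$ applications of \eqref{expand} give
\[
\E|M(t)|^r\ge c\,2^j\,\E N(X(s),M(s))^r,
\]
which tends to infinity with $j$.
\end{proof}

\subsection{The quartic potential}
\begin{proof}[Proof of Theorem \ref{sharp}\,{\rm(i)}]
We construct expanding functions that are positive on $K\times(\R^2\setminus\{0\})$ for a nonempty open set $K$. This property is preserved by the scaling \eqref{scale}. It is also sufficient for Lemma \ref{lower}. Indeed, $M(1)\ne0$ almost surely, because given $W$ it is Gaussian with nonzero covariance. Also $\PP(X(1)\in K)>0$: any smooth position path joining $x_0$ to $K$ is produced by some smooth driving path, and Wiener measure has full support.

\textit{Step 1. An $r$-expanding function exists if $r\ge C_1(1+\upsilon^5/\sigma^2)$.}
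For a path $\gamma$ on $[0,T]$, let $J[\gamma]$ be the fundamental matrix at time $T$ of $\ddot y+3\gamma^2y=0$. Take $\gamma_1=0$. Take $\gamma_2\in C_c^\infty(0,1)$ nonzero, and so small that the solution with $y(0)=1$, $\dot y(0)=0$ stays positive on $[0,1]$. For this solution $\dot y(1)<0$. Hence the two linear forms $v\mapsto\dot y(1)$ associated with $\gamma_1$ and $\gamma_2$ are linearly independent. After time $1$ the solutions are affine, so we can fix $T>1$ with
\[
\max_i|J[\gamma_i]v|\ge4|v|\qquad\text{for all }v .
\]

Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $x=(p,q)$, the path $\gamma_i^x(t)=\gamma_i(t)+\chi(t)(q+tp)$ joins $x$ to the origin of phase space. It solves \eqref{SDE} with $\upsilon=0$ and with $\sigma W$ replaced by
\[
h_i^x(t)=\dot\gamma_i^x(t)-p+\int_0^t\gamma_i^x(s)^3ds .
\]
Fix $\delta_1>0$ such that $\max_i|J[\gamma_i^x]v|\ge3|v|$ for $|x|\le\delta_1$. By continuous dependence and compactness, there is $\delta>0$ with the following property. If $|x|\le\delta_1$, $\upsilon\le\delta$ and $\max_{[0,T]}|\sigma W-h_i^x|<\delta$, then
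\[
|\varphi_T(x)|<\delta_1,\qquad\|J_T(x)-J[\gamma_i^x]\|\le1 .
\]
By the Cameron--Martin formula and the symmetry of $W$, for $\sigma\le1$ this tube has probability at least
\[
\exp\Big\{-\frac1{2\sigma^2}\int_0^T|\dot h_i^x|^2dt\Big\}\,\PP\Big(\max_{[0,T]}|W|<\delta\Big)\ge e^{-C/\sigma^2}.
\]
For given $(x,v)$, choose the index $i$ attaining the maximum above. We see that $N(x,v)=\mathbf 1_{\{|x|<\delta_1\}}|v|$ is $r$-expanding as soon as $2^re^{-C/\sigma^2}\ge2$, and hence for $r\ge C'/\sigma^2$. General parameters are reduced to $\upsilon\le\delta$, $\sigma\le1$ by \eqref{scale} with $\Lambda=\max\{\upsilon/\delta,\sigma^{2/5}\}$. The condition on $r$ becomes $r\ge C'\max\{\delta^{-5}\upsilon^5/\sigma^2,1\}$, which proves the claim.

\textit{Step 2. A $2$-expanding function exists if $\upsilon^5/\sigma^2\le c_2$.}
First let $\upsilon=0$ and $\sigma=\varepsilon^{3/2}$, and put $K=\{1<H_0<2\}$. At a point $(p,q)\neq0$, give the tangent vector $v=(z,y)$ the coordinates
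\[
\alpha=\varepsilon^{-1}(q^3y+pz),\qquad\beta=qz-2py .
\]
The inverse relations are
\[
z=\frac{2\varepsilon p\alpha+q^3\beta}{4H_0},\qquad y=\frac{\varepsilon q\alpha-p\beta}{4H_0}.
\]
Use the slow time $s=\varepsilon t$ and the Wiener process $\hat W_s=\varepsilon^{1/2}W_{s/\varepsilon}$. Put $\eta=(H_0(X)-H_0(x))/\varepsilon$, where $x$ is the initial point. Along the flow and its linearization, It\^o's formula gives
\begin{equation}\label{ab}
d\alpha=z\,d\hat W,\qquad d\beta=-\alpha\,ds-2\varepsilon y\,d\hat W,\qquad d\eta=P\,d\hat W+\tfrac\varepsilon2ds .
\end{equation}

Fix $S>0$. Consider any sequence $\varepsilon\to0$ with initial points $x_\varepsilon\in\overline K$ and initial vectors satisfying $\alpha^2+\beta^2=1$. Passing to a subsequence, we may assume that the initial values of $(\alpha,\beta)$ converge and that $H_0(x_\varepsilon)\to E\in[1,2]$. Stop \eqref{ab} when $H_0(X)$ leaves $(1/2,3)$. Up to that time $P$ is bounded, and $z,y$ are linear in $(\alpha,\beta)$ with bounded coefficients. So the stopped processes $(\alpha,\beta,\eta)$ have bounded moments of all orders and are tight in $C([0,S];\R^3)$. In particular, $H_0(X)\to E$ uniformly in probability, and the probability of stopping before $S$ tends to zero.

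For continuous $f$, let $\langle f\rangle$ be its time average over the periodic orbit $\{H_0=E\}$. On an interval of fixed length $L$ in the original time, the distance from $X$ to the noiseless orbit with the same starting point tends to zero in probability. This is uniform over starting points with energy in $[1/2,3]$. Cut $[0,S/\varepsilon]$ into such intervals, and let first $\varepsilon\to0$ and then $L\to\infty$. This gives, in slow time, $\int_0^sf(X)ds'\to s\langle f\rangle$ in probability. By tightness, $(\alpha,\beta)$ can be frozen on short intervals of slow time. So $f(X)$ may also be replaced by $\langle f\rangle$ when it is multiplied by a polynomial in $(\alpha,\beta)$.

We have $\langle pq^3\rangle=0$, since $pq^3$ is the time derivative of $q^4/4$. Thus, for any limit in law, $\dot\beta=-\alpha$, and $\alpha,\eta$ are continuous martingales with
\[
d[\alpha]=\kappa\beta^2ds,\qquad d[\eta]=\langle p^2\rangle ds,\qquad[\alpha,\eta]=0,\qquad\text{where }\kappa=\frac{\langle q^6\rangle}{16E^2}.
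\]
By martingale representation, $d\alpha=\sqrt\kappa\,\beta\,dW^1$ and $\eta=\langle p^2\rangle^{1/2}W^2$ for a planar Wiener process $(W^1,W^2)$. The linear system for $(\alpha,\beta)$ has a unique strong solution, so $(\alpha,\beta)$ is independent of $\eta$.

Put $\omega=(2\kappa)^{1/3}$. The form $\Phi=\alpha^2-\omega\alpha\beta+\frac12\omega^2\beta^2$ is positive definite, and
\[
(\tfrac12\kappa\beta^2\partial_\alpha^2-\alpha\partial_\beta)\Phi=\omega\Phi .
\]
Hence $\E\Phi(S)=e^{\omega S}\Phi(0)$. Since $\kappa$ is continuous and positive for $E\in[1,2]$, we can choose $S$, independently of the sequence, so that $\E[\alpha(S)^2+\beta(S)^2]\ge8$. By independence, each of the events $\{\pm\eta(S)>0\}$ carries half of this expectation.

Return to positive $\varepsilon$ and take $T=S/\varepsilon$. If $E<2$, then $\eta(S)>0$ implies $X(T)\in K$, outside an event of vanishing probability. If $E=2$, the same holds for $\eta(S)<0$. With $N=\mathbf 1_K(\alpha^2+\beta^2)^{1/2}$, the portmanteau theorem gives
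\[
\liminf\E N\big(\varphi_T(x_\varepsilon),J_T(x_\varepsilon)v_\varepsilon\big)^2\ge4 ,
\]
where $v_\varepsilon$ denotes the initial vector. The sequence was arbitrary. So for some fixed $\varepsilon>0$, this expectation is at least $3$ on the compact set $\{x\in\overline K,\ \alpha^2+\beta^2=1\}$.

Keep $\varepsilon$, $T$ and $N$ fixed. Since $K$ is open, Fatou's lemma shows that the expectation is lower semicontinuous in $(\upsilon,x,v)$. It is therefore at least $2$ on that compact set for $0\le\upsilon\le\delta'$, with some $\delta'>0$. By homogeneity in $v$, the function $N$ is $2$-expanding for these frictions. By \eqref{scale}, the claim holds with $c_2=(\delta')^5/\varepsilon^3$.

\textit{Step 3. Conclusion.} Put $C_*=C_1(1+1/c_2)$. If $\upsilon^5/\sigma^2\le c_2$, use Step 2 and $\mathcal E_r\ge\mathcal E_2$. Otherwise $r\ge C_*\upsilon^5/\sigma^2\ge C_1(1+\upsilon^5/\sigma^2)$, and Step 1 applies.
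\end{proof}

\begin{remark}\rm
Theorem \ref{sharp}\,(i) also holds for methods driven by the increments $W_{t_{n+1}}-W_{t_n}$. In Lemma \ref{lower} take $O=W$, $W'=W+g$ and $B=\sigma(-\upsilon,1)$; the rest of the proof is unchanged.
\end{remark}

\subsection{General potentials at high friction}
\begin{proof}[Proof of Theorem \ref{sharp}\,{\rm(ii)}]
\textit{Step 1. Growth for the overdamped equation.}
Since $\mu(r)<0$, there is $R>|Q(0)|$ such that the principal Dirichlet eigenvalue $-\gamma$ of $-\cA+rU''$ on $(-R,R)$ is negative. Let $\phi$ be the positive eigenfunction with maximum $1$. Let $Y$ solve $dY=-U'(Y)ds+\sqrt{2\theta}\,d\hat W$. For $f\in C[0,S]$ define the bounded lower semicontinuous functional
\[
\mathcal H(f)=\exp\Big\{-r\int_0^SU''(f(s))ds\Big\}\mathbf 1_{\{\max|f|<R+1,\ |f(S)|<R\}} .
\]
Start $Y$ from any $q\in[-R,R]$. With probability bounded below, it stays in $(-R-1,R+1)$ up to time $1$ and satisfies $|Y(1)|\le R/2$. The Feynman--Kac formula for $\phi$ on $[1,S]$ then gives $\E_q\mathcal H(Y)\ge ce^{\gamma(S-1)}$. Fix $S$ so that this is at least $4$.

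\textit{Step 2. Passage to large friction.}
Put $T=\upsilon S$ and $K_\upsilon=\{|q|<R,\ |p|<\sqrt\upsilon\}$. Only paths with $|Q|<R+1$ contribute below. So in Steps 2 and 3 we may modify $U$ outside $[-R-1,R+1]$ to make $U'$ and $U''$ bounded. Then
\[
P(t)=e^{-\upsilon t}p+O(\upsilon^{-1})+\sigma\int_0^te^{-\upsilon(t-s)}dW_s .
\]
The last term has variance at most $\theta$, and its maximum over $[0,T]$ is $O(\sqrt{\log\upsilon})$ in probability. Hence, uniformly for $x\in K_\upsilon$, we have $\max_{[0,T]}|P|/\upsilon\to0$ in probability and $\PP(|P(T)|<\sqrt\upsilon)\to1$.

Take $\hat W_s=\upsilon^{-1/2}W_{\upsilon s}$ and $Y(0)=q$. By \eqref{xi} and Gr\"onwall's inequality, $\max_{s\le S}|Q(\upsilon s)-Y(s)|\to0$ in probability, with the same uniformity. Lower semicontinuity of $\mathcal H$ and compactness of $[-R,R]$ imply that, for large $\upsilon$,
\begin{equation}\label{three}
\E_x\big[\mathcal H(Q(\upsilon\,\cdot))\mathbf 1_{\{|P(T)|<\sqrt\upsilon\}}\big]\ge3,\qquad x\in K_\upsilon .
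\end{equation}

\textit{Step 3. An invariant cone.}
By \eqref{uw}, the ratio $\omega=u/w$ satisfies
\[
\dot\omega=-\upsilon\omega-\upsilon^{-1}U''(Q)(1-\omega)^2,\qquad\frac d{dt}\log|w|=-\upsilon^{-1}U''(Q)(1-\omega).
\]
For large $\upsilon$ the cone $\{|\omega|<2\}$ is invariant, and in it $|\omega(t)|\le2e^{-\upsilon t}+C\upsilon^{-2}$. Therefore
\[
\log\frac{|w(T)|}{|w(0)|}=-\int_0^SU''(Q(\upsilon s))ds+O(\upsilon^{-2}).
\]
Together with \eqref{three}, this shows that
\[
N(x,v)=|w|\,\mathbf 1_{\{x\in K_\upsilon,\ |u|<2|w|\}}
\]
is $r$-expanding for large $\upsilon$.

Finally, $x_0\in K_\upsilon$ for large $\upsilon$, and the vector $B$ has $|u|=|w|=\sigma/2$. As $s\to0$, the pair $(X(s),M(s)/\sqrt s)$ converges in law to $(x_0,B\tilde W_1)$, which almost surely belongs to the open set $\{N>0\}$. So Lemma \ref{lower} applies.
\end{proof}

\appendix
\section{Some proofs}\label{app}
We put $h_\kappa(q)=e^{\kappa|q|^2/2}$ for $\kappa>0$. By Assumption \ref{AU}, for every $r>0$,
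\begin{equation}\label{hk}
\frac{(\cA-r\ell)h_\kappa}{h_\kappa}=\kappa\theta d+\kappa^2\theta|q|^2-\kappa q\cdot\nabla U-r\ell\le C-c|q|^m .
\end{equation}

\begin{proof}[Proof of Proposition \ref{spec}]
Since $q\cdot\nabla U(q)\ge|q|$ for large $|q|$, the measure $\nu$ satisfies a Poincar\'e inequality $\mathrm{Var}_\nu(f)\le C\int|\nabla f|^2d\nu$; see \cite{BBCG}.

(i) Here $\ell\ge0$, so $\mu(r)\ge0$. At a global minimum of $U-|q|^2/2$ we have $\ell\ge1$, and hence $\int\ell\,d\nu>0$. Suppose that $\mu(r)=0$. Then a minimizing sequence satisfies $\int|\nabla f_j|^2d\nu\to0$. By the Poincar\'e inequality, a subsequence converges almost everywhere to $1$ or to $-1$. Fatou's lemma gives $\int\ell\,d\nu\le0$, a contradiction.

(ii) We first show that $\mu(1)>0$, by the classical intertwining argument (cf.\ \cite{BJ}). Let $f\in C_c^\infty(\R)$ and $F'=f$. Integration by parts and the Poincar\'e inequality give, with norms in $L^2(\nu)$,
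\[
\|\cA F\|^2=\theta\int\big(\theta f'^2+U''f^2\big)d\nu,\qquad
\theta\|f\|^2=-\int(F-\nu(F))\cA F\,d\nu\le C\|f\|\,\|\cA F\| .
\]
Hence $\mu(1)>0$.

The inequality $\int\theta f'^2d\nu\ge-\int(\cA h_1/h_1)f^2d\nu$ and \eqref{hk} show that $\mu$ is finite on $(0,\infty)$. As an infimum of affine functions, it is concave and so continuous there. A test function supported in $\{U''<0\}$ shows that $\mu(r)<0$ for large $r$. This proves the existence of $r_*$.

For the double well, substitute $f=e^{U/(2\theta)}g$. Then $\mu(r)$ is the infimum, over $\int g^2dq=1$, of
\[
\int\Big(\theta g'^2+\frac{U'^2}{4\theta}g^2+\big(r-\tfrac12\big)(3q^2-1)g^2\Big)dq .
\]
Comparison with the harmonic oscillator gives $\mu(r)\ge\sqrt{3\theta(r-\frac12)}-(r-\frac12)$. This is positive for $1\le r<3\theta+\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{psi}]
Write $\cA_r=\cA-r\ell$, and let $B_R$ be the centered ball of radius $R$. By \eqref{hk} there are $R\ge1$, $c>0$ and a nonnegative $g\in C_c^\infty(B_R)$ such that
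\[
\cA_rh_1\le g-3c(1+|q|^m)h_1\ \text{ on }\R^d,\qquad\cA_rh_{1/2}\le0\ \text{ outside }B_R .
\]
We shall cancel $g$ by adding a compactly supported function to $h_1$.

Since $\mu(r)>0$ and $\ell$ is locally bounded, the quadratic form of $-\cA_r$ is coercive on $H_0^1(B_j)$ for each $j>R+2$. Let $f_j\in H_0^1(B_j)$ solve $-\cA_rf_j=g$. Testing with the negative part of $f_j$ gives $f_j\ge0$. Testing with $f_j$ gives $\|f_j\|_{L^2(\nu)}\le\|g\|_{L^2(\nu)}/\mu(r)$. By the elliptic $W^{2,s}$ estimates \cite[Chapter 9]{GT}, $f_j\in W^{2,s}(B_j)$ and the sequence is bounded in $W^{2,s}_{\rm loc}$, for every finite $s$. A subsequence therefore converges in $C^1_{\rm loc}$ to a solution $f\ge0$ of $-\cA_rf=g$.

On $B_j\setminus\overline{B_R}$, the quotient $f_j/h_{1/2}$ solves a homogeneous elliptic equation whose zeroth-order coefficient is nonpositive. It vanishes on $\partial B_j$ and is bounded on $\partial B_R$ uniformly in $j$. The maximum principle gives $f\le Ch_{1/2}$. After rescaling a ball of radius $|q|^{-m}$ around $q$ to unit size, the coefficients of $\cA_r$ are uniformly bounded. The interior estimate then yields $|\nabla f|\le C|q|^mh_{1/2}$ for large $|q|$.

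Let $\chi_L=\chi(\cdot/L)$, where $\chi\ge0$ is a smooth cutoff equal to $1$ on the unit ball. For $L>R$,
\[
\cA_r(\chi_Lf)=-g+f\cA\chi_L+2\theta\nabla\chi_L\cdot\nabla f .
\]
The last two terms are supported in $\{|q|\ge L\}$ and are bounded by $C|q|^mh_{1/2}$. For large $L$ they are thus at most $c(1+|q|^m)h_1$.

The function $\chi_Lf$ is in $C^1_c$ and has a continuous Laplacian. Its mollifications converge uniformly, together with their gradients and Laplacians. Hence there is a nonnegative $\tilde f\in C_c^\infty(\R^d)$ with
\[
\cA_r(h_1+\tilde f)\le-c(1+|q|^m)h_1 .
\]
Put $\psi=\log(h_1+\tilde f)$, so that $\psi_0=\log(1+\tilde f/h_1)\in C_c^\infty(\R^d)$. Since $\cA_re^\psi=(\cA\psi+\theta|\nabla\psi|^2-r\ell)e^\psi$ and $e^\psi\le Ch_1$, the lemma follows.
\end{proof}

\end{document}
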